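# Competing with Every Actuating Mode at Once: The Regret Frontier of Over-Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-actuated linear system can be run in many actuating modes. Small modes are quick to learn, while large modes have lower optimal cost. We ask how small the regret of one adaptive controller can be against all modes simultaneously. Let $n$ be the state dimension, $d$ the number of actuators and $T$ the horizon. Given a stabilizing gain and a budget $E$, our algorithm has regret
$$\tilde{\mathcal O}\Big(E+r\sqrt{nT}+n^{1/4}\sqrt{rmT}+\sqrt n\,mT/E\Big)$$
against every mode made of $r$ of the first $m$ actuators, under a horizon condition that does not involve $d$. A matching lower bound shows that these profiles form the Pareto frontier, up to logarithmic factors. In particular, one controller attains the optimal rate $m\sqrt{nT}$ against all nested modes, however many further actuators are installed. Against all modes of size $r$, the minimax regret is $r\sqrt{nT}+n^{1/4}\sqrt{rdT}$, and it is attained without knowing $r$.

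## 1. Introduction

In online Linear Quadratic (LQ) control, an unknown system is controlled while it is being learned, and performance is measured by regret against the optimal controller. With $n$ states and $d$ actuators, the minimax regret is of order $d\sqrt{nT}$ (Simchowitz and Foster, 2020). Every installed actuator therefore adds to the worst-case price of learning, even if it turns out to be useless.

Chekan, Azizzadenesheli and Langbort (2021) proposed to exploit the *actuating modes* of an over-actuated system, that is, its subsets of actuators. Their controller starts in a small mode, injects noise into all actuators, and switches to full actuation at a precomputed time. Their analysis takes as side information a bound on the gap between each mode's optimal cost and that of full actuation. The switch is made however small that gap is.

This raises a question. *Can one controller, knowing none of these gaps, do as well against each mode as a learner dedicated to that mode?* The obstacle is that the value of the idle actuators can only be discovered by exciting them, and this excitation counts as regret against the small modes.

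We determine which guarantees can hold simultaneously. For a nested sequence of modes the answer is yes, with no dependence on $d$. For arbitrary subsets there is a search cost $n^{1/4}\sqrt{rdT}$, and the two goals are in conflict. Table 1 shows two points of the trade-off.

**Table 1. Regret of a single algorithm against different modes.** Logarithms, burn-in terms and horizon conditions are omitted.

| Algorithm | The first $m$ actuators | Any $r$ actuators |
|---|---|---|
| Chekan et al. (2021) | $\mathrm{poly}(n+d)\sqrt T$ | $\mathrm{poly}(n+d)\sqrt T$ |
| Simchowitz and Foster (2020)* | $d\sqrt{nT}$ | $d\sqrt{nT}$ |
| This work, small budget* | $m\sqrt{nT}$ | $r\sqrt{nT}+d\sqrt T$ |
| This work, large budget* | $m\sqrt{nT}+n^{1/4}\sqrt{dT}$ | $r\sqrt{nT}+n^{1/4}\sqrt{rdT}$ |

\* Uses an initial stabilizing gain.

Regret of order $\sqrt T$ in LQ control goes back to Abbasi-Yadkori and Szepesvári (2011), with efficient algorithms by Cohen et al. (2019) and Mania et al. (2019). These results use full actuation as their only benchmark. Ibrahimi et al. (2012) and Efroni et al. (2021) exploit sparsity of the dynamics. We assume no sparsity of the system, only of the benchmark. Ye et al. (2022) select actuators online under a cardinality constraint and obtain $T^{2/3}$ regret on a single trajectory. Our learner is unconstrained but faces benchmarks of all sizes.

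The question is one of model selection. Trade-offs like our term $\sqrt n\,mT/E$ are known for bandits (Lattimore, 2015; Zhu and Nowak, 2022). In the finite-action linear bandits of Zhu and Nowak they rule out optimal adaptation to nested models, which our result shows to be possible in LQ control.

Several of our ingredients are borrowed:

- Natural gradient steps and gradient domination are from Fazel et al. (2018); see also Cassel and Koren (2021).
- Updating a few large coordinates follows greedy sparse optimization (Shalev-Shwartz et al., 2010).
- Foster et al. (2019) used the fact that testing is cheaper than estimation for model selection.
- Paying for exploration out of gains over a baseline appears in conservative bandits (Wu et al., 2016).
- The lower bound perturbs $B=0$, as in Cassel et al. (2020). It also uses the second-moment method (Ingster and Suslina, 2003) and the block construction for sparse bandits (Lattimore and Szepesvári, 2020).

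Section 2 formulates the problem. Section 3 presents the algorithm and the main results, Section 4 gives an example, and Section 5 concludes. The analysis is in Section 6, with technical proofs in Section 7.

## 2. Assumptions and Problem Formulation

Consider the dynamics and cost
$$x_{t+1}=Ax_t+Bu_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad x_0=0 .$$
The matrices $A\in\mathbb R^{n\times n}$ and $B=(b_1,\dots,b_d)\in\mathbb R^{n\times d}$ are unknown. The weights $Q,R$ and the horizon $T\ge3$ are known.

**Assumption 1.** The $\omega_t$ are independent $\mathcal N(0,I_n)$ vectors.

Write $[m]=\{1,\dots,m\}$. A gain $K\in\mathbb R^{d\times n}$ *uses* $S\subseteq[d]$ if its rows outside $S$ vanish. For a stabilizing gain, let
$$A_K=A+BK,\qquad P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad J(K)=\operatorname{Tr}P_K .$$

**Assumption 2 (Side Information).** The learner knows a constant $\kappa\ge2$ and a stabilizing gain $K_0$ that uses a base mode $[d_0]$, such that
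$$Q\succeq I,\qquad I\preceq R\preceq\kappa I,\qquad \|B\|\le\kappa,\qquad P_{K_0}\preceq\kappa I .$$

If $A$ is stable, one may take $d_0=0$ and $K_0=0$. Otherwise, finding $K_0$ is a stabilization problem for the base mode alone (Lale et al., 2020; Chen and Hazan, 2021). It does not involve the other actuators, and we do not analyze it here.

A *mode* is a set $S$ with $[d_0]\subseteq S\subseteq[d]$. Let $J_*(S)$ be the minimum of $J$ over stabilizing gains that use $S$. The regret against $S$ is
$$\mathcal R_T(S)=\mathbb E\sum_{t=0}^{T-1}c_t-TJ_*(S).$$
The usual regret is $\mathcal R_T([d])$.

For $\max(d_0,1)\le r\le m\le d$, a mode has *type* $(r,m)$ if $|S|\le r$ and $S\subseteq[m]$. The order of the actuators outside the base mode is the designer's choice. For a budget $E\ge n$, define
$$\rho_E(r,m)=r\sqrt{nT}+n^{1/4}\sqrt{rmT}+\frac{\sqrt n\,mT}{E}. \tag{1}$$
The three terms are the costs of estimating $r$ actuators, of finding them among $m$, and of overlooking one because the budget is small.

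## 3. Overview of Proposed Strategy

For the current gain $K$, set
$$M=P_KA_K,\qquad G=RK+B^\top M,\qquad G_j=G^\top e_j,\qquad g_j=\|G_j\|^2 .$$
Up to a factor of two, $G$ is the natural gradient of $J$. Correcting row $j$ of $K$ saves about $Tg_j$ over the horizon. Detecting that row requires input energy of about $\sqrt n/g_j$.

Algorithm 1 samples actuators at random and stops when further detections are no longer worth their energy. Algorithm 2 switches on the detected actuators and corrects their rows. All exploration beyond the budget $E$ is then repaid by a decrease in $J$.

Fix a sufficiently large absolute constant $c$, and put
$$\Lambda=(\kappa\log T)^c,\qquad \eta=\frac1{3\kappa^3},\qquad N=\lceil216\kappa^5\log T\rceil .$$

### 3.1 Main steps of Algorithm 1

**Passive phase.** Apply $u_t=Kx_t$ for $\lceil\sqrt{nT}\rceil$ steps. From these steps compute
$$\hat A=\Big(\sum x_{t+1}x_t^\top\Big)\Big(I+\sum x_tx_t^\top\Big)^{-1}.$$
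Solve $\hat P=Q+K^\top RK+\hat A^\top\hat P\hat A$, and set $\hat M=\hat P\hat A$.

**Probe of actuator $j$ with energy $q$.** Let $\tau=\lceil q/n\rceil$ and $a=\sqrt{q/\tau}\le\sqrt n$. For $\tau$ steps, apply $u_t=Kx_t+a\xi_te_j$ with independent uniform signs $\xi_t$. Compute
$$\hat b=\frac1{a\tau}\sum\xi_t(x_{t+1}-\hat Ax_t),\qquad v=K^\top Re_j+\hat M^\top\hat b,\qquad s=\|v\|^2-\frac{\|\hat M\|_F^2}{q}.$$
The vector $v$ estimates $G_j$, and the number $s$ estimates $g_j$.

> **Algorithm 1: Scan$(\mathcal I,k,\Delta)$**
>
> 1. Set $F=\emptyset$. If $\mathcal I=\emptyset$, return $F$.
> 2. Let $i_0\ge0$ be the least integer with $2^{i_0}\Delta/k\ge16\kappa^5$.
> 3. For each threshold $\lambda=2^i\Delta/k$, in the order $i=i_0,\dots,0$, repeat the following until $N_\lambda=\lceil8|\mathcal I|\min(1,\lambda/\Delta)\log T\rceil$ consecutive draws at this threshold are misses:
>    - Draw $j$ uniformly from $\mathcal I$.
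>    - If $j\notin F$, probe it with energy $\Lambda\sqrt n/\lambda$, and add it to $F$ if $s\ge\lambda/2$. A draw that enlarges $F$ is a *hit*. Any other draw is a *miss*.
>    - If $|F|=k$, return $F$.
> 4. Return $F$.

### 3.2 Main steps of Algorithm 2

A *stage* is a pair $(r,m)$ of numbers of the form $\min(2^i,d)$, $i\ge0$, with $d_0\le r\le m$ and $\rho_E(r,m)\le2T/(\Lambda n)$.

> **Algorithm 2: Adaptive mode enlargement with budget $E$**
>
> 1. Set $K=K_0$ and $U=[d_0]$.
> 2. Visit the stages in increasing order of $\rho=\rho_E(r,m)$. In each stage set $\Delta=\Lambda\rho/T$ and perform the following *round* $N$ times:
>    - Run a passive phase.
>    - Set $F=\mathrm{Scan}(U,|U|,\Delta)\cup\mathrm{Scan}([m],r,\Delta)$.
>    - Probe each $j\in F$ with energy $\sqrt{nT}$, obtaining $v_j$.
>    - Update $K\leftarrow K-\eta\sum_{j\in F}e_jv_j^\top$ and $U\leftarrow U\cup F$.
> 3. Apply $u_t=Kx_t$ until time $T$.
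>
> *Safeguard.* If ever $\|x_t\|>T$, or $\|K\|^2>2\kappa$, or $\hat A$ is not stable, apply $K_0$ from then on.

The algorithm never enumerates the modes, and it solves one $n\times n$ Lyapunov equation per round. Let $K_t$ be the gain in force at time $t$. Our first result is that switching on actuators causes no state explosion.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-T^{-6}$, every $K_t$ is stabilizing, $P_{K_t}\preceq2\kappa I$, the sequence $J(K_t)$ is nonincreasing, and
$$\|x_t\|\le X:=16\kappa^{5/2}\big(\sqrt n+\sqrt{\log T}\big)\qquad\text{for all }t\le T .$$

### 3.3 Regret Bound

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 with budget $E\ge n$ satisfies $\mathbb E\sum_{t<T}c_t\le TJ(K_0)+\Lambda E$. Moreover,
$$\mathcal R_T(S)\le\Lambda^2\big(E+\rho_E(r,m)\big)$$
simultaneously for all $(r,m)$ with $\rho_E(r,m)\le T/(\Lambda n)$ and all modes $S$ of type $(r,m)$.

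For the lower bound, take $A=I/2$, $Q=I$, $R=I$ and $\|B\|_F\le1$. These systems satisfy Assumption 2 with $d_0=0$, $K_0=0$ and $\kappa=2$. The policy may be randomized and may know everything except $B$.

**Theorem 3.** There are absolute constants $c_1,C_1>0$ with the following property. Let $T\ge C_1n$ and $E\in[n,\infty]$. Suppose a policy has $\mathcal R_T(\emptyset)\le E$ when $B=0$. Then for all $1\le r\le m\le d$, there are a matrix $B$ as above and a mode $S$ of type $(r,m)$, containing all nonzero columns of $B$, such that
$$\mathcal R_T(S)\ge c_1\min\{T,\rho_E(r,m)\}.$$

Together the two theorems identify the frontier. Given any policy, let $E$ be the larger of $n$ and its regret at $B=0$, where all modes have the same optimal cost. For every type in the range of Theorem 2, the policy's worst-case regret is then at least a constant times $E+\rho_E(r,m)$. Algorithm 2 with that budget matches all these values at once, up to a factor $\mathcal O(\Lambda^2)$.

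In the next statement, $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\kappa\log T$ only.

**Corollary 4.**

1. *Nested modes.* With $E=\sqrt{nT}$, we have $\mathcal R_T([m])\le4\Lambda^2m\sqrt{nT}$ for every $m\ge\max(d_0,1)$ such that $T\ge9\Lambda^2n^3m^2$.
2. *Arbitrary modes.* Let $f(r)=r\sqrt{nT}+n^{1/4}\sqrt{rdT}$. With $E=f(1)$, we have $\mathcal R_T(S)=\tilde{\mathcal O}(f(|S|))$ for every nonempty mode such that $f(|S|)\le T/(2\Lambda n)$.
3. *Optimality and conflict.* On the systems of Theorem 3, both rates are optimal up to logarithms, even for a policy tuned to one value of $m$ or of $|S|$. A policy with the guarantee of part 1 for $m=1$ has worst-case regret $\tilde\Omega(\min\{T,d\sqrt T\})$ against single-actuator modes.

*Proof.* In part 1, $\rho_E(m,m)\le3m\sqrt{nT}$. In part 2, $\rho_E(r,d)\le2f(r)$. Theorem 2 gives both claims. Part 3 follows from Theorem 3, first with $E=\infty$ and then with $E=4\Lambda^2\sqrt{nT}$ and $(r,m)=(1,d)$. ∎

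**Remark.** Let $\gamma_S=J_*(S)-J_*([d])$ be the gap whose bound Chekan et al. (2021) take as side information. Since $\mathcal R_T([d])=T\gamma_S+\mathcal R_T(S)$, Theorem 2 bounds the usual regret by the minimum of $T\gamma_S+\Lambda^2(E+\rho_E(r,m))$ over the modes in its range. The algorithm uses no information about the $\gamma_S$.

## 4. Illustrative Example

Fix $n$ and $\kappa$, and take $d_0=0$ and $d=\sqrt T$. The full-actuation rate $d\sqrt{nT}$ is then linear in $T$. Theorems 2 and 3 give the following worst-case regrets, up to logarithms.

| Budget $E$ | First actuator | First $T^{1/4}$ actuators | Any one actuator | Any $T^{1/4}$ actuators |
|---|---|---|---|---|
| $T^{1/2}$ | $T^{1/2}$ | $T^{3/4}$ | $T$ | $T$ |
| $T^{5/8}$ | $T^{5/8}$ | $T^{3/4}$ | $T^{7/8}$ | $T^{7/8}$ |
| $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{7/8}$ |

No policy can lower an exponent in a row without raising another exponent in that row.

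## 5. Conclusion

We determined, up to logarithms, the regrets that one LQ controller can guarantee against the modes of all types in the range of Theorem 2. If the actuators are ranked, those late in the ranking do not worsen the rate against the early ones. If they are not ranked, the price of finding $r$ useful actuators is $n^{1/4}\sqrt{rdT}$. The sharp horizon condition and the sharp logarithmic factors remain open.

## 6. Analysis

We write $a\lesssim b$, or $a=\tilde{\mathcal O}(b)$, if $a\le(\kappa\log T)^Cb$ for an absolute constant $C$ that does **not** depend on the exponent $c$ in $\Lambda$. The exponent $c$ is chosen last, so a factor $1/\Lambda$ absorbs any such factor.

If there is no stage, the algorithm always applies $K_0$. Its expected cost is then at most $TJ(K_0)$, and the state bound follows from (7) below. We therefore assume that a stage exists. This implies
$$T\ge\Lambda^2n^3/4,\qquad \sqrt{n/T}\le 2/(\Lambda n). \tag{2}$$
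Every stage has $m\le T$, so the total number of rounds is $\tilde{\mathcal O}(1)$.

### 6.1 Updating a few rows of the gain

Call $K$ *admissible* if it is stabilizing and $P_K\preceq2\kappa I$. An admissible gain has $\|K\|^2\le2\kappa$ and $\|A_K\|^2\le2\kappa$, and hence $g_j\le16\kappa^5$. The matrix $H=R+B^\top P_KB$ then satisfies $I\preceq H\preceq I/\eta$.

**Lemma 5.** Let $K$ be admissible.

(a) If $K$ uses $U$, then $J(K)-J_*(S)\le\kappa^2\sum_{j\in U\cup S}g_j$ for every mode $S$.

(b) Let $G_F$ be $G$ with its rows outside $F$ set to zero. Let $K'=K-\eta(G_F+Z)$, where $Z$ vanishes outside the rows $F$ and $z:=\eta\|Z\|_F^2<1$. Then $K'$ is stabilizing and $P_{K'}\preceq P_K/(1-z)$. If $K'$ is admissible, then
$$J(K')\le J(K)-\eta\sum_{j\in F}g_j+4\kappa^2\eta\|Z\|_F^2 .$$

*Proof.* For any $K'=K+D$, expanding gives
$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=D^\top G+G^\top D+D^\top HD=:\Psi. \tag{3}$$
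If $K'$ is stabilizing, it follows that
$$J(K')-J(K)=\operatorname{Tr}(\Sigma_{K'}\Psi),\qquad \Sigma_{K'}=\sum_{t\ge0}A_{K'}^t(A_{K'}^t)^\top\succeq I. \tag{4}$$
If $P_{K'}\preceq pI$, then $A_{K'}^\top P_{K'}A_{K'}\preceq(1-1/p)P_{K'}$. Hence $\|A_{K'}^t\|^2\le p(1-1/p)^t$ and $\|\Sigma_{K'}\|\le p^2$.

For (a), let $K'$ be the optimal gain of mode $S$. Since $K_0$ uses $S$, optimality gives $P_{K'}\preceq P_{K_0}\preceq\kappa I$. The difference $D$ uses $U\cup S$, and $H\succeq I$, so $\Psi\succeq-G_{U\cup S}^\top G_{U\cup S}$. Now apply (4).

For (b), the bound $H\preceq I/\eta$ gives $\Psi\preceq\eta(Z^\top Z-G_F^\top G_F)\preceq zI$. By (3),
$$P_K-A_{K'}^\top P_KA_{K'}\succeq(1-z)(Q+K'^\top RK').$$
This proves stability and $P_K\succeq(1-z)P_{K'}$. The last claim follows from (4). ∎

### 6.2 Stabilization (proof of Theorem 1)

We first count the resources used by the algorithm. A *run* is a sequence of draws that starts at a new threshold or after a hit, and ends at the next hit or after $N_\lambda$ misses.

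**Lemma 6.** Consider either scan $(\mathcal I,k,\Delta)$ of a round, with $\mathcal I\ne\emptyset$, in a stage of value $\rho$. Let $F'$ be its output.

(a) We have $k\lesssim\rho/\sqrt{nT}$. There are $\tilde{\mathcal O}(1)$ thresholds, and each satisfies $\sqrt{n/T}\lesssim\lambda/\Lambda$.

(b) The scan and the final probes of $F'$ use energy $\tilde{\mathcal O}\big(\min(E,\rho)+|F'|\rho/k\big)\le\tilde{\mathcal O}(\rho)$. They take $\tilde{\mathcal O}(\rho/n)$ time steps.

Consequently, all stages are completed within $T/2$ steps.

*Proof.* We claim that
$$k\sqrt{nT}\lesssim\rho,\qquad \sqrt n\,k|\mathcal I|T\lesssim\rho^2,\qquad \sqrt n\,|\mathcal I|T\le E\rho. \tag{5}$$
For $(\mathcal I,k)=([m],r)$, these follow from (1).

For $(U,|U|)$, recall that each earlier round belongs to a stage $(r',m')$ of value at most $\rho$. It added at most $r'\le\rho/\sqrt{nT}$ actuators to $U$, all with index at most $m'\le E\rho/(\sqrt nT)$. Since also $d_0\le r\le m$, the first and third inequalities hold. The second follows from the first because $|\mathcal I|=k$.

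Part (a) follows from (5) and $\lambda\ge\Lambda\rho/(kT)$.

Since $\lambda/\Delta\ge1/k\ge1/|\mathcal I|$, we have $N_\lambda\lesssim|\mathcal I|\min(1,\lambda/\Delta)$. One run therefore uses energy at most
$$N_\lambda\frac{\Lambda\sqrt n}{\lambda}\lesssim\frac{\sqrt n\,|\mathcal I|T}{\rho}\lesssim\min(E,\rho/k).$$
There are at most $|F'|+\tilde{\mathcal O}(1)$ runs, and each final probe uses energy $\sqrt{nT}\lesssim\rho/k$. This proves the energy bound.

The number of probes is $\tilde{\mathcal O}(k|\mathcal I|)$, and $k|\mathcal I|\lesssim\rho^2/T\le\rho/n$. A probe of energy $q$ takes at most $1+q/n$ steps, which proves the time bound.

Including passive phases, the total duration is $\tilde{\mathcal O}(\max\rho)=\tilde{\mathcal O}(T/\Lambda)$, which is at most $T/2$. ∎

Put $\delta=T^{-8}$. The next lemma is proved in Section 7.2.

**Lemma 7.** Consider a passive phase or a probe that starts with an admissible gain. Given the past, the probability that its states have norm at most $X$ and yet the corresponding assertion below fails is at most $6\delta$.

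(a) After the passive phase, $\hat A$ is stable and $\|\hat A-A_K\|^2+\|\hat M-M\|^2\lesssim\sqrt{n/T}$.

(b) If (a) held in the current round, a probe of $j$ with energy $q$ gives
$$\|v-G_j\|^2\lesssim\sqrt{n/T}+n/q,\qquad |s-g_j|\le g_j/4+\tilde{\mathcal O}\big(\sqrt{n/T}+\sqrt n/q\big).$$

We say that a *failure* occurs in any of the following cases:

- a noise vector has norm larger than $\sqrt n+4\sqrt{\log T}$;
- an assertion of Lemma 7 is violated;
- a run ends with $N_\lambda$ misses without drawing from $\{j\in\mathcal I\setminus F:g_j\ge\lambda\}$, although this set has more than $\Delta/\lambda$ elements.

The *good event* is that no failure occurs.

*Proof of Theorem 1.* We argue by induction over the rounds, up to the first failure.

By Lemmas 6(a) and 7, a probe at threshold $\lambda$ satisfies $|s-g_j|\le g_j/4+\lambda/8$. It is therefore a hit if $g_j\ge\lambda$, and a miss if $g_j<\lambda/4$. Each final probe has squared error $\tilde{\mathcal O}(\sqrt{n/T})$, which is also $\tilde{\mathcal O}(g_j/\Lambda)$.

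By Lemma 6(a), the total number of row updates is $\tilde{\mathcal O}(\max\rho/\sqrt{nT})$. The numbers $z$ of Lemma 5(b) thus sum to $\tilde{\mathcal O}(1/\Lambda)\le1/2$, so $\prod(1-z)^{-1}\le2$. Every gain is therefore admissible, and each round satisfies
$$J(K)-J(K')\ge\frac\eta2\sum_{j\in F}g_j. \tag{6}$$

Writing $P_t=P_{K_t}$, we have
$$\|P_t^{1/2}x_{t+1}\|\le\Big(1-\frac1{4\kappa}\Big)\|P_t^{1/2}x_t\|+\sqrt{2\kappa}\,\big(\kappa\sqrt n+\|\omega_{t+1}\|\big). \tag{7}$$
All changes of gain together enlarge these weighted norms by a factor of at most $\sqrt2$. Hence
$$\|x_t\|\le8\kappa^{3/2}\big((\kappa+1)\sqrt n+4\sqrt{\log T}\big)\le X.$$
By (2), $X\le T$, so the safeguard is not triggered before a failure.

It remains to bound the probability of a first failure. A noise vector fails with probability at most $\delta$, by Gaussian concentration. For a failing run, the set in question has at least $\max(1,\Delta/\lambda)$ elements, so $N_\lambda$ draws avoid it with probability at most $e^{-8\log T}=\delta$. Lemma 7 covers the other cases. There are at most $4T$ noise vectors, phases, probes and runs, and $24T\delta\le T^{-6}$. ∎

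### 6.3 Regret Bound Analysis (proof of Theorem 2)

A scan may never draw most of the actuators of a given mode. The next lemma shows that it nevertheless finds enough to compete with that mode.

**Lemma 8.** On the good event, the gain at the end of stage $(r,m)$ satisfies $J(K)-J_*(S)\lesssim\Delta$ for every mode $S$ of type $(r,m)$.

*Proof.* Consider one scan with output $F'$, and let $S'\subseteq\mathcal I$ have at most $k$ elements. We first show that
$$\sum_{j\in S'}g_j\le9\sum_{j\in F'}g_j+\tilde{\mathcal O}(\Delta). \tag{8}$$

Let $\lambda_*$ be the last threshold visited. Every threshold $\lambda\ge2\lambda_*$ ended with $N_\lambda$ misses. So at most $\Delta/\lambda$ rows of $\mathcal I\setminus F'$ have $g_j\in[\lambda,2\lambda)$, and these rows contribute at most $2\Delta$ per threshold.

The other rows of $S'\setminus F'$ contribute at most $2k\lambda_*$. If $|F'|<k$, then $\lambda_*=\Delta/k$ and this equals $2\Delta$. If $|F'|=k$, it is at most $8\sum_{F'}g_j$, because every hit has $g_j\ge\lambda_*/4$. Adding the rows of $S'\cap F'$ proves (8).

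Apply (8) to $U$ in the first scan and to $S$ in the second. By Lemma 5(a), the gap $\gamma=J(K)-J_*(S)$ satisfies
$$\gamma\le18\kappa^2\sum_{j\in F}g_j+\tilde{\mathcal O}(\Delta).$$
Set $\alpha=1/(108\kappa^5)$. By (6), the gap after the round is at most $(1-\alpha)\gamma+\alpha\,\tilde{\mathcal O}(\Delta)$. The initial gap is at most $\kappa n$, and $(1-\alpha)^N\le T^{-2}$. The claim follows. ∎

Let $a_t$ be the probing amplitude at time $t$, with $a_t=0$ outside probes. Thus $\sum a_t^2$ is the probing energy. The next lemma shows that later exploration pays for itself.

**Lemma 9.** Let $t_0$ be $0$ or the end time of a stage. On the good event,
$$\sum_{t_0\le t<T}\big(J(K_t)-J(K_{t_0})+3\kappa^3a_t^2\big)\lesssim E .$$

*Proof.* Every row returned by a scan has $g_j\ge\Lambda\rho/(4kT)$. By Lemma 6(b), a round therefore uses energy $\tilde{\mathcal O}\big(E+(T/\Lambda)\sum_Fg_j\big)$.

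Let $\Gamma\ge0$ be the total decrease of $J$ after $t_0$. By (6), the energy used after $t_0$ is $\tilde{\mathcal O}(E+T\Gamma/\Lambda)$. The sequence $J(K_t)$ is nonincreasing, and the final gain is applied for at least $T/2$ steps. The sum in the lemma is thus at most
$$-T\Gamma/2+\tilde{\mathcal O}(E+T\Gamma/\Lambda)\lesssim E.\qquad∎$$

**Regret decomposition.** Let $\zeta$ be the time at which the first failure is completed, or $T$ if there is none. It is a stopping time. Condition on everything that precedes $\xi_t$ and $\omega_{t+1}$. For $t<\zeta$,
$$\mathbb E\big[c_t+x_{t+1}^\top P_tx_{t+1}\mid\text{past}\big]\le x_t^\top P_tx_t+J(K_t)+3\kappa^3a_t^2 .$$
Sum this over $t<\zeta$. The quadratic terms telescope on each interval of constant gain. There are $\tilde{\mathcal O}(1)$ such intervals, so these terms contribute $\tilde{\mathcal O}(X^2)=\tilde{\mathcal O}(n)$.

The safeguard ensures that $\|x_t\|+\|u_t\|\lesssim T+\max_{i\le T}\|\omega_i\|$ on every trajectory. The total cost therefore has $L^2$ norm $\tilde{\mathcal O}(T^3)$. A failure has probability at most $T^{-6}$, so by Cauchy–Schwarz the expected cost from time $\zeta$ onward is $\tilde{\mathcal O}(1)$. The terms $J(K_t)+3\kappa^3a_t^2$ before a failure contribute $\tilde{\mathcal O}(nT\cdot T^{-6})$. Hence
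$$\mathbb E\sum_{t<T}c_t\le\mathbb E\Big[\mathbf 1_{\rm good}\sum_{t<T}\big(J(K_t)+3\kappa^3a_t^2\big)\Big]+\tilde{\mathcal O}(n). \tag{9}$$

**Putting the bounds together.** Lemma 9 with $t_0=0$, together with (9) and $E\ge n$, proves the first claim of Theorem 2.

Now let $S$ have type $(r,m)$, with $\rho=\rho_E(r,m)\le T/(\Lambda n)$. Round $r$ and $m$ up to numbers of the form $\min(2^i,d)$. This at most doubles $\rho$, so it gives a stage. Let $t_0$ be the end time of that stage, and work on the good event.

By monotonicity and Lemma 5(a),
$$J(K_t)-J_*(S)\le J(K_0)-J_*(S)\lesssim\min(n,r).$$
Before $t_0$ there are $\tilde{\mathcal O}(\sqrt{nT})$ passive steps. By Lemma 6 there are also $\tilde{\mathcal O}(\rho/n)$ probing steps, with total energy $\tilde{\mathcal O}(\rho)$. Therefore
$$\sum_{t<t_0}\big(J(K_t)-J_*(S)+3\kappa^3a_t^2\big)\lesssim r\sqrt{nT}+n\cdot\frac\rho n+\rho\lesssim\rho .$$
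By Lemmas 8 and 9, the same sum over $t\ge t_0$ is $\tilde{\mathcal O}(\Lambda\rho+E)$. Now (9) gives $\mathcal R_T(S)\lesssim\Lambda\rho+E$, which proves Theorem 2. ∎

### 6.4 Lower Bound (proof of Theorem 3)

We may assume that the expected cost is finite on each system considered below, since otherwise there is nothing to prove. Define
$$L_j=\sum_{t<T}\Big(u_{t,j}+\tfrac23b_j^\top x_t\Big)^2,\qquad L=\sum_j\mathbb EL_j,\qquad W=\mathbb E\sum_{t<T}\|u_t\|^2,\qquad \phi=T\|B\|_F^2 .$$
The next two lemmas are proved in Section 7.3.

**Lemma 10.** There is an absolute constant $\beta\in(0,1)$ such that, if $\|B\|_F\le\beta$ and $S$ contains the nonzero columns of $B$, then
$$W\le2(L+\phi),\qquad \mathcal R_T(S)\ge L-\frac{L+\phi}{2000}-4n .$$

For $\varepsilon>0$, let $\mathcal C=\{\pm\varepsilon/\sqrt n\}^n$ and $\theta=T\varepsilon^2/81$. Write $\operatorname{avg}_b$ for the uniform average over $b\in\mathcal C$.

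**Lemma 11.** Let $T\ge12n$. Fix all columns except the $j$th, and let $\mathbb P_b$ be the law of the trajectory when $b_j=b$. Put $\Omega_q=\{\sum_{t<T}u_{t,j}^2\le q\}$.

(a) If $q=\min\{\sqrt n/(32\varepsilon^2),\theta\}$, then $\operatorname{avg}_b\mathbb E_bL_j\ge\theta\big(\tfrac12-\mathbb E_0L_j/q\big)$.

(b) If $n\ge100$, $\varepsilon^2\le\sqrt{n/T}/32$ and $q=16T\varepsilon^2$, then $\operatorname{avg}_b\mathbb P_b(\Omega_q\cap\{L_j<\theta\})\le\tfrac14$.

We construct one prior on $B$ for each term of (1). Each prior has at most $k\le r$ nonzero columns, all with index in $[m]$ and value in $\mathcal C$, where $k\varepsilon^2\le\beta^2$. We show that the prior mean of $L$ is at least $k\theta/4$. By Lemma 10, some $B$ in the support then has
$$\mathcal R_T(S)\ge kT\varepsilon^2/400-4n. \tag{10}$$

**The search term.** Take $k=r$, $h=\lfloor m/r\rfloor$ and $\varepsilon^2=\min\{\beta^2/r,(h\sqrt n/T)^{1/2}\}$. Choose $r$ disjoint blocks of $h$ actuators in $[m]$. Independently, each block is zero with probability $1/2$. Otherwise it has exactly one nonzero column, with uniform position and uniform value in $\mathcal C$.

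Fix a block and condition on the others. Let $\ell$ be the sum of $\mathbb EL_j$ over this block when the block is zero. The number $q$ in Lemma 11(a) satisfies $hq\ge\theta$. The mean contribution of the block to $L$ is therefore at least
$$\frac\ell2+\frac\theta2\Big(\frac12-\frac{\ell}{hq}\Big)\ge\frac\theta4 .$$
So (10) holds with $kT\varepsilon^2\ge\min\{\beta^2T,\,n^{1/4}\sqrt{rmT/2}\}$.

**The estimation term.** For $n<100$ this term is at most a constant times the search term, so let $n\ge100$. Take $k=r$ and $\varepsilon^2=\min\{\beta^2/r,\sqrt{n/T}/32\}$. Draw $b_1,\dots,b_r$ independently and uniformly from $\mathcal C$.

We may assume that the mean of $L$ is at most $rT\varepsilon^2$. By Lemma 10, the mean of $W$ is then at most $4rT\varepsilon^2$. On average, at most $r/4$ actuators use energy above $16T\varepsilon^2$. By Lemma 11(b), on average at most $r/4$ of the remaining actuators in $[r]$ have $L_j<\theta$.

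The mean of $L$ is thus at least $r\theta/2$. So (10) holds with $kT\varepsilon^2=\min\{\beta^2T,\,r\sqrt{nT}/32\}$.

**The budget term.** Let $E<\infty$. Take $k=1$ and $\varepsilon^2=\min\{\beta^2,\sqrt n\,m/(768E)\}$. If $T\varepsilon^4<3\sqrt n$, then $T\varepsilon^2<\sqrt3\,n^{1/4}\sqrt T$, which the search term already covers up to a constant.

Otherwise, the number $q$ in Lemma 11(a) equals $\sqrt n/(32\varepsilon^2)\ge24E/m$. At $B=0$, Lemma 10 and the hypothesis of the theorem give $L\le6E$. Hence some $j\le m$ has $\mathbb E_0L_j\le6E/m\le q/4$.

Draw this column uniformly from $\mathcal C$ and leave the others zero. By Lemma 11(a), the mean of $L$ is at least $\theta/4$. So (10) holds with $T\varepsilon^2=\min\{\beta^2T,\sqrt n\,mT/(768E)\}$.

The best of these priors has $kT\varepsilon^2$ at least a constant times $\min\{T,\rho_E(r,m)\}$. This minimum is at least $\sqrt{nT}$, so the term $4n$ in (10) is absorbed when $T\ge C_1n$. ∎

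## 7. Appendix

### 7.1 Technical Theorems and Lemmas

We use three published inequalities.

**(T1)** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1.) Let $x_t$ be adapted, let $\epsilon_{t+1}$ be conditionally $1$-sub-Gaussian scalars, and let $V=I+\sum x_tx_t^\top$. With probability at least $1-\delta'$,
$$\Big\|V^{-1/2}\sum\epsilon_{t+1}x_t\Big\|^2\le\log\det V+2\log(1/\delta').$$

**(T2)** (Pinelis, 1994, Theorem 3.5.) A sum of $\tau$ martingale differences in $\mathbb R^n$, each of norm at most $X$, has norm above $X\sqrt{2\tau y}$ with probability at most $2e^{-y}$.

**(T3)** (Laurent and Massart, 2000, Lemma 1.) If $\nu\sim\mathcal N(0,I_n)$ and $D\in\mathbb R^{n\times n}$, then with probability at least $1-2e^{-y}$,
$$\big|\|D\nu\|^2-\|D\|_F^2\big|\le2\|D\|^2(\sqrt{ny}+y).$$

**Lemma 12.** Under any policy, for a fixed vector $w\neq0$ and any $\tau\ge2$ consecutive states starting at a stopping time,
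$$\mathbb P\Big(\sum(w^\top x_t)^2<\tau\|w\|^2/9\ \Big|\ \text{past}\Big)\le e^{-\tau/8}.$$

*Proof.* Normalize $\|w\|=1$. For each state after the first, $w^\top x_t$ is conditionally Gaussian with variance one. Hence $\mathbb E[e^{-(w^\top x_t)^2}\mid\text{past}]\le3^{-1/2}$. By Markov's inequality, the probability is at most $e^{\tau/9}3^{-(\tau-1)/2}\le e^{-\tau/8}$. ∎

### 7.2 Accuracy of the Estimates (proof of Lemma 7)

**(a)** Let $\tau=\lceil\sqrt{nT}\rceil$ and $V=I+\sum x_tx_t^\top$. Apply Lemma 12 on a $1/(6X)$-net of the unit sphere with at most $(1+12X)^n$ points. By (2), $\tau\ge\Lambda n/2$, so the exceptional probability is at most $\delta$. If the states have norm at most $X$, this gives $V\succeq(\tau/36)I$.

Apply (T1) with $\epsilon_{t+1}=w^\top\omega_{t+1}$ and $\delta'=5^{-n}\delta$, for $w$ in a $1/2$-net of the sphere. Since $\log\det V\le n\log(1+\tau X^2)$, we obtain $\|V^{-1/2}\sum x_t\omega_{t+1}^\top\|^2\lesssim n$. The identity
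$$\hat A-A_K=\Big(\sum\omega_{t+1}x_t^\top-A_K\Big)V^{-1}$$
now gives $\|\hat A-A_K\|^2\lesssim n/\tau\le\sqrt{n/T}$.

Put $\mu=\|\hat A^\top P_K\hat A-A_K^\top P_KA_K\|$. Then $\mu\lesssim(n/T)^{1/4}$, so $\mu\le1/2$ by (2). With $Q_K=Q+K^\top RK\succeq I$,
$$(1-\mu)Q_K\preceq P_K-\hat A^\top P_K\hat A\preceq(1+\mu)Q_K .$$
Hence $\hat A$ is stable and $(1-\mu)\hat P\preceq P_K\preceq(1+\mu)\hat P$. The bound on $\hat M-M$ follows.

**(b)** Given the past before the probe, $\nu=\tau^{-1/2}\sum\xi_t\omega_{t+1}$ is standard Gaussian. We have $v=G_j+f_1+f_2+f_3$, where
$$f_1=(\hat M-M)^\top b_j,\qquad f_2=\frac{\hat M^\top(A_K-\hat A)}{\sqrt{q\tau}}\sum\xi_tx_t,\qquad f_3=\frac{\hat M^\top\nu}{\sqrt q}.$$

By (a), $\|f_1\|^2\lesssim\sqrt{n/T}$. Applying (T2) to $\xi_tx_t\mathbf 1\{\|x_t\|\le X\}$ and then using (2),
$$\|f_2\|^2\lesssim\sqrt{n/T}\cdot n/q\le1/q .$$
The vector $G_j+f_1$ is fixed before the probe. So (T3) and a scalar Gaussian tail bound give
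$$\Big|\|f_3\|^2-\frac{\|\hat M\|_F^2}q\Big|\lesssim\frac{\sqrt n}q,\qquad \|f_3\|^2\lesssim\frac nq,\qquad |\langle G_j+f_1,f_3\rangle|\lesssim\frac{\|G_j+f_1\|}{\sqrt q}.$$
The total exceptional probability is at most $6\delta$, and the bound on $v-G_j$ follows.

For the statistic $s$, write
$$s=\|G_j+f_1+f_2\|^2+2\langle G_j+f_1,f_3\rangle+2\langle f_2,f_3\rangle+\Big(\|f_3\|^2-\frac{\|\hat M\|_F^2}q\Big).$$
The first term differs from $g_j$ by at most $g_j/8+9\|f_1+f_2\|^2$. The second has absolute value at most $g_j/8+\tilde{\mathcal O}(\|f_1\|^2+1/q)$. The last two have absolute value $\tilde{\mathcal O}(\sqrt n/q)$. ∎

### 7.3 Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* Here $\mathcal O(\cdot)$ hides absolute constants. The zero gain has value matrix $\frac43I$. Telescoping $\frac43\|x_t\|^2$ gives
$$\mathbb E\sum_{t<T}c_t+\tfrac43\mathbb E\|x_T\|^2-\tfrac43nT=\mathbb E\sum_{t<T}\Big(\|u_t\|^2+\tfrac43x_t^\top Bu_t+\tfrac43\|Bu_t\|^2\Big)\ge L-\tfrac49Y, \tag{11}$$
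where $Y=\mathbb E\sum_{t<T}\|B^\top x_t\|^2$.

Split $x_t$ into its responses to the noise and to the inputs. The first has covariance at most $\frac43I$. The expected sum of squared norms of the second, over $t\le T$, is at most $4\beta^2W$. Hence
$$\sqrt Y\le\sqrt{4\phi/3}+2\beta^2\sqrt W,\qquad \mathbb E\|x_T\|^2\le\tfrac83n+8\beta^2W .$$
Also $\sqrt W\le\sqrt L+\frac23\sqrt Y$. For small $\beta$, these inequalities give $W\le2(L+\phi)$ and $Y\le\frac43\phi+\mathcal O(\beta^2)(L+\phi)$.

The gain $K'=-\frac23B^\top$ uses $S$ and is stabilizing. Apply (4) with $K=0$. Here $\Sigma_{K'}=\frac43I+\mathcal O(\beta^2)$ in operator norm, and $\Psi=-\frac49BB^\top+\frac{16}{27}(BB^\top)^2$. Therefore
$$TJ_*(S)\le\tfrac43nT-\tfrac{16}{27}\phi+\mathcal O(\beta^2)\phi .$$
When this is combined with (11), the terms $\frac{16}{27}\phi$ cancel. What remains is $\mathcal R_T(S)\ge L-\mathcal O(\beta^2)(L+\phi)-4n$. Choose $\beta$ small enough. ∎

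*Proof of Lemma 11.* Let $\sigma$ be the first time $t$ with $\sum_{i\le t}u_{i,j}^2>q$, or $T$ if there is none. Under $\mathbb P_0$, define
$$\mathcal L_b=\exp\sum_{t<\sigma}\Big(u_{t,j}\,b^\top\omega_{t+1}-\tfrac12u_{t,j}^2\|b\|^2\Big).$$
This has mean one for every $b\in\mathbb R^n$, and it equals $d\mathbb P_b/d\mathbb P_0$ on $\Omega_q$. Since $\mathcal L_b\mathcal L_{b'}=\mathcal L_{b+b'}\exp\big(b^\top b'\sum_{t<\sigma}u_{t,j}^2\big)$, we get
$$\mathbb E_0[\mathcal L_b\mathcal L_{b'}]\le e^{q|b^\top b'|}. \tag{12}$$
For independent uniform $b,b'\in\mathcal C$, write $b^\top b'=\varepsilon^2\chi/\sqrt n$. Then $\chi$ is a normalized sum of $n$ independent signs, so it has variance one and is $1$-sub-Gaussian.

**(a)** Put $y=q\varepsilon^2/\sqrt n\le1/32$ and $\bar{\mathcal L}=\operatorname{avg}_b\mathcal L_b$. By (12) and Cauchy–Schwarz,
$$\mathbb E_0\bar{\mathcal L}^2\le\mathbb Ee^{y|\chi|}\le1+y\,\mathbb E\big[|\chi|e^{y|\chi|}\big]\le1+y\sqrt{2e^{2y^2}}\le\tfrac{17}{16}.$$
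Thus $\mathbb E_0|\bar{\mathcal L}-1|\le\frac14$. Under $\mathbb P_0$ we have $L_j=\sum u_{t,j}^2$, so Markov's inequality gives
$$\operatorname{avg}_b\mathbb P_b(\Omega_q)\ge\tfrac34-\mathbb E_0L_j/q .$$

By Lemma 12, $\frac49\sum(b^\top x_t)^2\ge4\theta$ except with probability $e^{-T/8}\le\frac14$. When this holds together with $\Omega_q$, the triangle inequality gives $\sqrt{L_j}\ge2\sqrt\theta-\sqrt q\ge\sqrt\theta$. This proves (a).

**(b)** Define the event
$$\mathcal A_b=\Omega_q\cap\Big\{\sum_{t<T}\big(u_{t,j}+\tfrac23b^\top x_t\big)^2<\theta\Big\}.$$
On $\mathcal A_b\cap\mathcal A_{b'}$, the triangle inequality gives $\sum((b-b')^\top x_t)^2<T\varepsilon^2/9$. If $\|b-b'\|\ge\varepsilon$, this has $\mathbb P_0$-probability at most $e^{-T/8}$, by Lemma 12. The remaining pairs have $\chi>\sqrt n/2$ and form a fraction at most $e^{-n/8}$ of all pairs. By Jensen's inequality,
$$\big(\operatorname{avg}_b\mathbb P_0(\mathcal A_b)\big)^2\le\operatorname{avg}_{b,b'}\mathbb P_0(\mathcal A_b\cap\mathcal A_{b'})\le2e^{-n/8}.$$
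Finally, Cauchy–Schwarz and (12) give
$$\operatorname{avg}_b\mathbb P_b(\mathcal A_b)\le e^{q\varepsilon^2/2}\big(\operatorname{avg}_b\mathbb P_0(\mathcal A_b)\big)^{1/2}\le2^{1/4}e^{n/128-n/32},$$
which is at most $\frac14$ for $n\ge100$. ∎
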